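# Polynomial Stabilization with Bounded Controller Coefficients and Unrestricted Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $b/a$ be a reduced, strictly proper, scalar discrete-time plant. Let $\rho_d(u)$ be the least root radius of $ax+by$ over controllers $y/x$ of order $d$, with $x$ monic and all other coefficients in $[-u,u]$. We determine how this non-convex problem behaves when the plant and the bound are fixed and the order grows. There is a threshold $u_*$ such that no order stabilizes the plant if $0<u\le u_*$, whereas $\rho_d(u)\to0$ if $u>u_*$. The threshold is computable for rational data, and a convex problem estimates it from both sides. For all but countably many $u$ between $u_*$ and the threshold for deadbeat control, $\rho_d(u)\sim(\gamma/d)^{1/K}$ for an *integer* $K$, and the rescaled optimal roots divide asymptotically equally among the vertices of a regular $K$-gon. For every $u$ strictly between the two thresholds, the numbers of distinct roots and of inactive roots of all minimizers are bounded independently of $d$. For a fixed rational plant and rational bound in this range, it follows that the problem can be solved globally, within a factor $1+\varepsilon$, in time polynomial in $d$ and $1/\varepsilon$.

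*Keywords:* Root radius, global optimization, bounded coefficients, controller order

## 1. INTRODUCTION

Write $\mathcal P_n$ for the real polynomials of degree at most $n$, and $\mathcal P_n^1$ for the monic ones of degree $n$. The *root radius* $\rho(p)$ is the largest modulus of a root of $p$. Roots of that modulus are *active*, and the others are *inactive*. Fix coprime $a\in\mathcal P_N^1$ and $b\in\mathcal P_{N-1}$, with $N\ge1$. Given $u>0$, call $(x,y)\in\mathcal P_d^1\times\mathcal P_d$ *admissible* if its $2d+1$ free coefficients lie in $[-u,u]$, and set
$$\rho_d(u)=\min\{\rho(ax+by):(x,y)\text{ admissible}\}.$$
An admissible stabilizing controller of order $d$ exists exactly when $\rho_d(u)<1$. Multiplying $x$ and $y$ by $z$ shows that $\rho_d(u)$ is nonincreasing in $d$.

Eaton et al. (2015) studied this problem for $d\le N-2$. They showed that, at some minimizer, the active roots and active bounds together number at least $2d+2$, and they asked whether this could lead to efficient global optimization. In their experiments, a tighter bound could force a higher order, and it made roots of high multiplicity less likely.

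Without bounds, order $N-1$ already puts all roots at zero, and order $N-2$ is solved explicitly by Blondel et al. (2012). With bounds, every order is of interest. We ask when order can compensate for a bound, what radius it achieves, and where the optimal roots lie.

Bounded feedback design is NP-hard in general (Blondel and Tsitsiklis, 1997), as is finding a stable member of an affine polynomial family (Löfberg, 2026; Ahmadi et al., 2026). General exact methods are exponential in the number of parameters (Liu, 2026), hence in $d$ even for a fixed plant. The structure theorems of Eaton et al. (2017) and Debus et al. (2024) count inactive or distinct roots in terms of the number of constraints, which here grows with $d$. Lee et al. (2025) raise the order to meet a different restriction, integrality of coefficients.

Our method is to pass to a limit in which the reversed closed loop polynomial becomes the exponential of a polynomial. Limits of this kind are classical (Lindwart and Pólya, 1914). The least feasible degree of the exponent is the integer $K$ in our main result, Theorem 3.

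## 2. A THEOREM ON THE STABILIZATION THRESHOLD

Put $n=N+d$ and reverse all polynomials:
$$A=w^Na(1/w),\quad B=w^Nb(1/w),\quad X=w^dx(1/w),\quad Y=w^dy(1/w).$$
Then $A(0)=X(0)=1$ and $B(0)=0$. If $\lambda_1,\dots,\lambda_n$ are the roots of $ax+by$, its reversal is
$$f=AX+BY=\prod_{i=1}^n(1-\lambda_iw).$$

For a power series $h=\sum h_kw^k$, let $\|h\|_1=\sum|h_k|$ and $\|h\|_\infty=\sup|h_k|$. Let $\mathcal F$ consist of the real series $f$ with $f(0)=1$ and $\|f\|_\infty<\infty$. For $f\in\mathcal F$, define
$$\sigma(f)=\inf\{\max(\|X-1\|_\infty,\|Y\|_\infty):AX+BY=f\},$$
where $X,Y$ range over real power series. For $d\ge N-1$ and $\deg f\le n$, define $\sigma_d(f)$ in the same way with $X,Y\in\mathcal P_d$. With $\alpha=\|A\|_1+\|B\|_1$ we have
$$\|f\|_\infty\le\alpha(1+\sigma(f)).\tag{1}$$
Set
$$u_*=\inf\{\sigma(f):f\in\mathcal F,\ f(w)\ne0\text{ for }|w|<1\},\qquad M=\alpha(1+u_*).\tag{2}$$

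By coprimeness, $(x,y)\mapsto ax+by$ maps $\mathcal P_{N-2}\times\mathcal P_{N-1}$ bijectively onto $\mathcal P_{2N-2}$. So for $1\le j\le2N-1$ there are $U_j,V_j\in\mathcal P_{N-1}$ with $AU_j+BV_j=w^j$. Put $\kappa=\sum_j(\|U_j\|_1+\|V_j\|_1)$.

**Theorem 1.** The threshold $u_*$ is positive if and only if $\rho(a)>1$. For $u>0$:

1. if $u<u_*$, then $\lim_d\rho_d(u)>1$;
2. if $u=u_*$, then $\rho_d(u)>1$ for all $d$, and $\rho_d(u)\to1$;
3. if $u>u_*$, then $\rho_d(u)\to0$.

Moreover, for $0<\delta\le1/2$, we have $\rho_d(u)<1$ whenever
$$u\ge u_*+\kappa NM\delta,\qquad d\ge\max\{N-1,\ 4\delta^{-2}\log(2M/\delta)\}.\tag{3}$$

Thus a bound that permits root radius one at some order permits every positive root radius at a higher order. The proof uses two lemmas.

**Lemma 1.** Let $f\in\mathcal F$ and $d\ge N-1$.

(a) The infima defining $\sigma$ and $\sigma_d$ are attained. Both functions are convex, vanish at $A$, and are $\kappa$-Lipschitz for $\|\cdot\|_\infty$.

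(b) Suppose $\sigma(f)\le u$, $v(0)=0$ and $\kappa\|v-(A-f)\|_\infty\le u/2$. Then $\sigma(f+tv)\le(1-t/2)u$ for $0\le t\le1$. The same holds for $\sigma_d$ when $f,v\in\mathcal P_n$.

(c) Let $t_k\in[0,1]$ satisfy $t_0=1$, $|t_{k+1}-t_k|\le\delta$, and $t_k=0$ for $k>d$. Put $Tf=\sum t_kf_kw^k$. Then
$$\sigma_d(Tf)\le\sigma(f)+\kappa N\alpha(1+\sigma(f))\delta.$$

*Proof.* (a) Write a series $h$ with $h(0)=0$ as $\sum_{j=1}^{2N-2}h_jw^j+w^{2N-1}\tilde h$. The pair
$$(U,V)=\sum_{j=1}^{2N-2}h_j(U_j,V_j)+\tilde h\,(U_{2N-1},V_{2N-1})$$
solves $AU+BV=h$. Its coefficients are bounded by $\kappa\|h\|_\infty$, and its degree is at most $d$ if $\deg h\le n$. This proves the Lipschitz property. The pair $(1,0)$ gives the value zero at $A$. Convexity is immediate, and attainment follows from coefficientwise compactness.

(b) Compare $f+tv$ with $(1-t)f+tA$ and use (a).

(c) Let $(X,Y)$ attain $\sigma(f)$. The pair $(TX,TY)$ has degree at most $d$ and obeys the same bound. The $k$th coefficient of $A\,TX+B\,TY-Tf$ is
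$$\sum_{j\le\min(k,N)}(t_{k-j}-t_k)(A_jX_{k-j}+B_jY_{k-j}).$$
Its modulus is at most $N\delta\alpha(1+\sigma(f))$. Apply (a). ∎

Let $\mathcal G_K=\{g\in\mathcal P_K:g(0)=0\}$.

**Lemma 2.** If $K\ge1$, $g\in\mathcal G_K$ and $\sigma(e^g)<u$, then
$$\limsup_{d\to\infty}d\,\rho_d(u)^K\le K|g_K|.$$

*Proof.* Let $\nu=\lfloor n/K\rfloor$ and $f=(1+g/\nu)^\nu$. Apply Lemma 1(c) to $e^g$ with $t_k=\max(0,1-k/d)$. Both $f$ and $Te^g$ tend to $e^g$ in $\|\cdot\|_1$, so $\sigma_d(f)<u$ for large $d$. Some admissible pair therefore has the closed loop polynomial
$$z^{n-K\nu}\Big(z^K+\frac{g_1z^{K-1}+\dots+g_K}{\nu}\Big)^\nu.\tag{4}$$
Substitute $z=\nu^{-1/K}\zeta$ in the bracket and multiply it by $\nu$. The result tends coefficientwise to $\zeta^K+g_K$. Hence the root radius $\rho$ of (4) satisfies $\nu\rho^K\to|g_K|$. ∎

*Proof of Theorem 1.* The choice $f=1$ gives $u_*\le\kappa\alpha$. Series with uniformly bounded coefficients have subsequences converging locally uniformly in the unit disk. By Hurwitz's theorem, a limit of zero-free functions with value one at the origin is zero-free. So (2) has a minimizer $f_*$. In particular, $u_*=0$ exactly when $A$ has no zero in the open disk, that is, when $\rho(a)\le1$.

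Assume (3), and put $r=1-\delta$ and $m=\log(2M/\delta)$. By (1), the harmonic function $m-\log|f_*|$ is nonnegative on $|w|\le1-\delta/2$. It equals $m$ at the origin, so Harnack's inequality gives
$$|f_*(rw)|\ge e^{m-4m/\delta}\qquad(|w|\le1).$$
Take $t_k=r^k$ for $k\le d$ and $t_k=0$ afterwards. On the closed disk,
$$|f_*(rw)-Tf_*(w)|\le Mr^{d+1}/\delta\le\tfrac12e^{m-4m/\delta},$$
so $Tf_*$ has no zero there. Also $r^d\le e^{-m}\le\delta$, so Lemma 1(c) gives $\sigma_d(Tf_*)\le u$. Hence $\rho_d(u)<1$.

If $u>u_*$, this construction with small $\delta$ gives a polynomial $f$ with $\sigma(f)<u$ and no zero in the closed disk. The Taylor polynomials of $\log f$ converge in $\|\cdot\|_1$, so one of them, $g$, has $\sigma(e^g)<u$. Lemma 2 proves statement 3.

Next suppose $\rho_d(u)\le1$ for some $d$, and let $f$ be the reversal of a minimizer. For $0<r<1$, put $h=(A-f)/f(rw)$, which is analytic near the closed disk. On the unit circle, $|1-\lambda_iw|\le2|1-r\lambda_iw|$, so $|f(w)/f(rw)|\le2^n$. As $r\uparrow1$, dominated convergence gives $fh\to A-f$ in $L^2$ of the circle, hence in $\|\cdot\|_\infty$. Fix $r$ so that Lemma 1(b) applies to $v=fh$. For small $t>0$, the function $f(1+th)$ is zero-free in the open disk and has $\sigma<u$. Thus $u>u_*$.

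Finally, $\lim_d\rho_d(u)\le1$ if and only if $u\ge u_*$. For necessity, take a limit of optimal pairs and apply Hurwitz's theorem. For sufficiency, truncate a pair attaining $\sigma(f_*)$. The truncations are admissible, and their reversed closed loop polynomials tend to $f_*$ locally uniformly. Statements 1 and 2 follow. ∎

For a rational plant, $v_d=\inf\{u>0:\rho_d(u)<1\}$ can be computed by real quantifier elimination. Since $M\le\alpha(1+\kappa\alpha)$, condition (3) gives $0\le v_d-u_*=O(\sqrt{(\log d)/d})$ with computable constants. So $u_*$ is computable to any accuracy. If $u_*>0$, no finite order reaches it: compactness gives $\rho_d(v_d)\le1$, and therefore $v_d>u_*$.

## 3. A THEOREM ON THE SIZE OF THE THRESHOLD

On the closed unit disk, put
$$\Delta=|A|^2+|B|^2,\qquad\varphi=\log(\alpha/\sqrt\Delta)\ge0,\qquad L=\max(1,\max\varphi).$$
The function $\varphi$ is large where the plant nearly has an unstable pole-zero cancellation. Define
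$$\Lambda=\inf\{H(0):H\text{ harmonic near the closed disk},\ H\ge\varphi\text{ on it}\}.$$
Both the objective and the constraints are linear in $H$.

**Theorem 2.** We have
$$\frac{e^{\Lambda}}{(100NL)^2}\ \le\ \alpha(1+u_*)\ \le\ 3\sqrt N\,e^{2\Lambda}.$$

Harmonic majorants play the same role in Mortini's corona theorem for the Nevanlinna class; see Hartmann et al. (2019). The $\bar\partial$ correction below is the standard one from corona theory (Garnett, 2007, Chapter VIII).

*Proof. Upper bound.* Let $H$ be feasible. By averaging, assume $H(\bar w)=H(w)$. Write $H=\operatorname{Re}G$, with $G$ analytic and having real coefficients. Then $h=\alpha^2e^{-2G}$ is zero-free and $|h|\le\Delta$. Put $W=AB'-A'B$ and $\psi=h\overline W/\Delta^2$. Integrating over the disk,
$$\iint|\psi|^2\le\iint\frac{|(B/A)'|^2}{(1+|B/A|^2)^2}\le\pi N,$$
because $B/A$ takes each value at most $N$ times.

The Cauchy transform $\xi(w)=\pi^{-1}\iint\psi(\zeta)(w-\zeta)^{-1}d^2\zeta$ is continuous in the plane and satisfies $\bar\partial\xi=\psi$ in the disk. Outside the disk its Laurent coefficients are $c_k=\pi^{-1}\iint\psi\zeta^k$. Bessel's inequality gives $\sum(k+1)|c_k|^2\le N$. So $\xi$ has norm at most $\sqrt N$ in normalized $L^2$ of the circle.

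Since $\bar\partial(\bar A/\Delta)=-B\overline W/\Delta^2$ and $\bar\partial(\bar B/\Delta)=A\overline W/\Delta^2$, the functions
$$X=h\bar A/\Delta+B\xi,\qquad Y=h\bar B/\Delta-A\xi$$
are analytic in the disk. They satisfy $AX+BY=h$. Their $L^2$ norms, and hence their coefficients, are at most $\alpha(1+\sqrt N)$. Take real parts of the coefficients and divide by $h(0)$ to obtain $\alpha u_*\le(1+\sqrt N)e^{2H(0)}$. The bound follows because $\alpha=e^{\varphi(0)}\le e^{2\Lambda}$.

*Lower bound.* Put $\theta=1/(40NL)$ and $r=1-\theta^2$. From $f_*=AX+BY$ and the Cauchy–Schwarz inequality,
$$H_0:=\log(\sqrt2M/\theta^2)-\log|f_*|\ \ge\ \varphi\qquad\text{on }|w|\le r.$$
We compare $H_0(rw)\ge0$ with $\varphi(w)$ for $|w|\le1$, in three cases.

- Suppose $|w|\le1-\theta$. Harnack's inequality gives $|\nabla H_0|\le4H_0/\theta$ on the segment from $rw$ to $w$, whose length is at most $\theta^2$. So $H_0(rw)\ge e^{-4\theta}\varphi(w)\ge\varphi(w)-4L\theta$.
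- Suppose $w$ is at distance at least $\theta$ from all zeros of $AB$. Factoring $A$ and $B$ gives $\Delta(rw)\le(1+\theta)^{2N}\Delta(w)$. So $H_0(rw)\ge\varphi(rw)\ge\varphi(w)-N\theta$.
- Otherwise, $|w-\omega|<3\theta$, where $\omega=\zeta/|\zeta|$ for one of the at most $2N$ nonzero zeros $\zeta$ of $AB$. The function $H_\omega(w)=\operatorname{Re}[16L\theta/(1+\theta-\bar\omega w)]$ is positive on the closed disk and at least $L$ at this point.

Therefore $H_0(rw)+(4L+N)\theta+\sum_\omega H_\omega(w)$ is feasible. Its value at zero is at most $\log(\sqrt2M/\theta^2)+37NL\theta$. Hence $e^\Lambda\le1600\sqrt2\,e\,N^2L^2M\le(100NL)^2M$. ∎

## 4. A THEOREM ON THE OPTIMAL RADIUS AND ROOTS

If $a=z^N$, then $\rho_d(u)=0$ always. Assume from now on that $a\ne z^N$. For $K\ge0$, define
$$u_K=\min\{\sigma(e^g):g\in\mathcal G_K\},$$
and, for $K\ge1$ and $u\ge u_K$,
$$\gamma_K(u)=\min\{K|g_K|:g\in\mathcal G_K,\ \sigma(e^g)\le u\}.$$
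The coefficients of $g$ are polynomials in the first $K$ nonconstant coefficients of $e^g$. So, by (1) and Lemma 1(a), the set $\{g\in\mathcal G_K:\sigma(e^g)\le u\}$ is compact, and both minima exist. Neither depends on $d$.

**Theorem 3.** The numbers $u_0\ge u_1\ge\cdots$ all exceed $u_*$ and converge to $u_*$. If $u>u_0$, then $\rho_d(u)=0$ for large $d$. If $u_K<u<u_{K-1}$, then
$$0<\gamma_K(u)\le\liminf_d d\,\rho_d(u)^K\le\limsup_d d\,\rho_d(u)^K\le\lim_{u'\uparrow u}\gamma_K(u')<\infty.\tag{5}$$
Suppose in addition that $\gamma_K$ is continuous at $u$, which excludes only countably many bounds. Then
$$\rho_d(u)\sim\big(\gamma_K(u)/d\big)^{1/K}.$$
In that case, choose any minimizer for each $d$, and let $\mu_d$ give mass $1/n$ to each rescaled root $\lambda_i/\rho_d(u)$. Every weak limit point of $\mu_d$ is the uniform distribution on the solutions of $\zeta^K=1$, or on those of $\zeta^K=-1$.

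So $K$ increases in steps, without limit, as the bound is tightened to $u_*$, and each cluster holds about $n/K$ roots. For large orders, this explains why tighter bounds lower the multiplicities.

**Lemma 3.** Fix $u>0$ and $K\ge1$. Consider admissible pairs of orders $d\to\infty$ whose closed loop root radii $\rho$ keep $d\rho^K$ bounded. Put $s_k=\sum_i\lambda_i^k$. Along a subsequence, $f\to e^g$ in $\|\cdot\|_1$, where $g\in\mathcal G_K$ and $\sigma(e^g)\le u$. Moreover, $s_k\to-kg_k$ for $1\le k\le K$.

*Proof.* We have $\rho\to0$ and $\log f=-\sum_{k\ge1}s_kw^k/k$. The terms with $k>K$ have total $\|\cdot\|_1$ norm at most $n\rho^{K+1}/(1-\rho)\to0$. By (1) and Newton's identities, $s_1,\dots,s_K$ are bounded. Pass to a subsequence along which they converge, exponentiate, and use the continuity of $\sigma$. ∎

*Proof of Theorem 3.* Let $g$ attain $u_K$. Since $A\ne1$ is a polynomial, $e^g\ne A$, so $u_K>0$. For small $t>0$, the function $(1-t)e^g+tA$ has no zero in the closed disk. Hence $u_*\le(1-t)u_K<u_K$. The proof of Theorem 1 produced, for each $u>u_*$, a polynomial $g$ with $\sigma(e^g)<u$. So $u_K\to u_*$.

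If $u>u_0=\sigma(1)$, then (4) with $g=0$ gives $\rho_d(u)=0$ for large $d$.

Let $u_K<u<u_{K-1}$. No $g\in\mathcal G_{K-1}$ is feasible, so $\gamma_K(u)>0$. Lemma 2 gives $\limsup d\rho_d(u)^K\le\gamma_K(u')$ for every $u'\in(u_K,u)$. For the lower bound, apply Lemma 3 to minimizers along a subsequence realizing the lower limit:
$$\gamma_K(u)\le K|g_K|=\lim|s_K|\le\lim n\rho_d(u)^K.$$
As $n/d\to1$, this proves (5). The function $\gamma_K$ is monotone, so it has at most countably many discontinuities.

At a continuity point, let $\mu$ be a weak limit point of $\mu_d$, and pass to a further subsequence as in Lemma 3. We have
$$\int\zeta^k\,d\mu_d=\frac{s_k}{n\rho_d(u)^k}.$$
For $k=K$, the limit is real, with modulus $K|g_K|/\gamma_K(u)\ge1$. Since $\mu$ is a probability measure on the closed unit disk, it is supported on $\zeta^K=1$ or on $\zeta^K=-1$. For $1\le k<K$, the numerator is bounded and the denominator tends to infinity. These moments of $\mu$ vanish, so its $K$ masses are equal. ∎

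## 5. A THEOREM ON ROOT ACTIVITY AND GLOBAL SOLUTION

**Theorem 4.** Fix the plant and a bound with $u_*<u<u_0$.

(a) There is a constant $J_0$ such that, for every $d$, every minimizer has at most $J_0$ distinct roots, and at most $J_0$ inactive roots counted with multiplicity.

(b) Suppose the plant and $u$ are rational. There is an algorithm that, given $d$ and a rational $\varepsilon\in(0,1)$, returns an admissible rational pair with $\rho(ax+by)\le(1+\varepsilon)\rho_d(u)$. Its running time is polynomial in $d$ and $1/\varepsilon$. The algorithm's constants, including the degree of this polynomial, depend on the plant and on $u$.

We perturb an inactive factor as in Eaton et al. (2015, 2017), and move distinct roots along the boundary as in Debus et al. (2024). The new point is that a factor of bounded degree can release all the bounds at once.

*Proof.* Write $\rho=\rho_d(u)$. The reversal $f$ of a minimizer satisfies $\|f-1\|_1\le e^{n\rho}-1$, so $u_0-u\le\kappa(e^{n\rho}-1)$. Hence there is a rational $c\in(0,1/2]$ with
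$$\rho\ge c/n\quad\text{for all }d.\tag{6}$$

Choose $K$ with $u_K<u$. For $g$ in the compact set $\{g\in\mathcal G_K:\sigma(e^g)\le u\}$, the entire functions $Ae^{-g}-1$ are uniformly bounded on $|w|\le2$. So there are constants $J,C\ge1$ such that their Taylor polynomials $h\in\mathcal G_J$ satisfy
$$\|h\|_1\le C,\qquad\kappa\|e^gh-(A-e^g)\|_1\le u/4.$$
By Lemmas 2 and 3, $f$ is within $o(1)$ of some such $e^g$ in $\|\cdot\|_1$, uniformly over minimizers as $d\to\infty$. Use the corresponding $h$.

Let $q$ be a real monic factor of the minimizer, of degree $j$ with $J\le j\le2J+2$. Put $D=w^jq(1/w)$ and $E=f/D$. Then
$$\|1/D-1\|_1\le(1-\rho)^{-2J-2}-1\to0.$$
Let $\hat h\in\mathcal G_j$ satisfy $\|\hat h-h\|_1\le C\rho^2$. The polynomial $v=E\hat h$ has degree at most $n$ and differs from $e^gh$ by $o(1)$. Lemma 1(b) thus gives a $d_0$, independent of all these choices, such that $\rho\le1/2$ and
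$$\sigma_d\big((D+t\hat h)E\big)\le(1-t/2)u\qquad(d\ge d_0,\ 0\le t\le1).\tag{7}$$
We also take $d_0\ge J+1$.

(a) Let $d\ge d_0$. No polynomial in $\mathcal P_n^1$ with root radius at most $\rho$ can have a reversal with $\sigma_d<u$. Otherwise we could shrink all its roots slightly and remain admissible, contradicting the optimality of $\rho>0$.

Suppose there are at least $J$ inactive roots. Form $q$ from $J$ or $J+1$ of them, keeping conjugates together, and take $\hat h=h$. For small $t>0$ these roots stay inactive, and (7) gives a contradiction.

Suppose there are $i=J+1$ distinct nonreal conjugate pairs of active roots. Form $q$ from one copy of each pair. Then
$$D=w^iP(w^{-1}+\rho^2w),$$
where $P$ is monic of degree $i$ with simple roots in $(-2\rho,2\rho)$. Take
$$\hat h=\sum_{k=1}^Jh_k\big(w^k+\rho^{2(i-k)}w^{2i-k}\big).$$
Then $\|\hat h-h\|_1\le C\rho^2$, and $\hat h=w^iP_1(w^{-1}+\rho^2w)$ for some $P_1\in\mathcal P_{i-1}$. For small $t>0$, all roots of $P+tP_1$ remain in $(-2\rho,2\rho)$. The perturbed roots of $q$ therefore still have modulus $\rho$, and (7) again gives a contradiction.

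So there are fewer than $J$ inactive roots and at most $3J+1$ distinct roots. Take $J_0=\max(3J+1,N+d_0)$.

(b) Each of the finitely many orders $d<d_0$ gives a problem of fixed dimension. The root radius is Hölder continuous on the box, so by (6) a grid search suffices.

For $d\ge d_0$, put $\beta=c\varepsilon/n$, $\tau=\beta^{J+1}/2$ and $\eta=c'\tau/n$, with a small rational constant $c'>0$. List all real factorizations $\tilde p=\tilde q\tilde e\in\mathcal P_n^1$ into monic factors such that:

- $\deg\tilde q\in\{J,J+1\}$;
- $\tilde p$ has at most $J_0$ distinct roots;
- these roots have modulus at most $1/2$, with real and imaginary parts in $\eta\mathbb Z$.

The list has $(n/\eta)^{O(J_0)}$ entries. Let $\tilde D,\tilde E$ be the reversals of $\tilde q,\tilde e$. In order of increasing $\rho(\tilde p)$, solve the linear feasibility problem
$$AX+BY=(\tilde D+\tilde h)\tilde E,\quad\tilde h\in\mathcal G_J,\quad\|\tilde h\|_1\le\tau,\quad(x,y)\text{ admissible}.\tag{8}$$
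Return the first solution found. This takes polynomial time.

To see that the method succeeds, factor a minimizer as $qe$ with $\deg q\in\{J,J+1\}$. Round the real and imaginary parts of its roots toward zero, to multiples of $\eta$. This gives an entry with $\rho(\tilde p)\le\rho$. Each root moves by at most $2\eta$, so
$$\|\log\tilde E-\log E\|_1\le\frac{2n\eta}{1-\rho}\le4n\eta,$$
and likewise for $D$. The norms $\|D\|_1$ and $\|E\|_1$ are bounded. Hence (7), with $t=\tau/C$, gives
$$\sigma_d\big((\tilde D+th)\tilde E\big)\le u-\frac{u\tau}{2C}+O(n\eta)\le u$$
when $c'$ is small enough. So (8) is feasible for this entry, and the algorithm stops at one with $\rho(\tilde p)\le\rho$.

For that entry, let $j=\deg\tilde q$. On the circle $|z|=\rho(\tilde p)+\beta\le1$,
$$|\tilde q(z)|\ge\beta^{J+1}>\tau\ge|z^j\tilde h(1/z)|.$$
By Rouché's theorem and (6), the returned pair has root radius at most $\rho+\beta\le(1+\varepsilon)\rho$. ∎

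## 6. EXAMPLES

*Example 1. The integrator $1/(z-1)$.* Here $u_*=0$. The partial sums $F_k=f_0+\dots+f_k$ satisfy
$$F_k=X_k+Y_0+\dots+Y_{k-1},$$
so $F_1\le2\sigma(f)$ and $F_2\le3\sigma(f)$. This gives $u_0=1/2$, attained with $Y=1/2$. For $f=\exp(g_1w+g_2w^2)$,
$$F_2=\tfrac12+\tfrac12(1+g_1)^2+g_2.$$
Hence $u_1\ge1/6$, and $\gamma_2(u)\ge1-6u$ wherever $\gamma_2$ is defined.

For $1/7\le u\le1/6$, take $g=-w-cw^2$ with $c=\frac12-3u\le\frac1{14}$, and $Y=u+uw$. Then $X_1=-u$, $X_2=u$ and $F_3=1/3$. The recurrence $kf_k=-f_{k-1}-2cf_{k-2}$ gives $|f_3|\le1/6$, $|f_4|\le1/24$ and $\sum_{k\ge5}|f_k|\le1/54$. So for $k\ge3$ we have $F_k\in(0.26,0.41)$, and $|X_k|=|F_k-2u|\le u$. Thus $u_1=1/6$, and $\gamma_2(u)=1-6u$ on this interval. Theorem 3 now gives Table 1.

Table 1. Example 1, as $d\to\infty$

| bound | $\rho_d(u)$ | optimal roots |
|---|---|---|
| $u>1/2$ | eventually $0$ | all zero |
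| $1/6<u<1/2$ | $\Theta(1/d)$ | one cluster, for all but countably many $u$ |
| $1/7<u<1/6$ | $\sim\sqrt{(1-6u)/d}$ | two equal clusters, at $\pm\rho_d(u)$ |

*Example 2. Every $K$ occurs.* Take the plant $5K/(z^K-1)$. The choice $X=1$ and $f=\exp(-2w^K/3)$ shows that $u_K\le1/(15K)$.

If $\sigma(f)\le1/(10K)$, then $|f_1|+\dots+|f_{K-1}|<0.1$ and $f_K=X_K-1+5KY_0\le-0.4$. The $K$th coefficient of $\log f$ differs from $f_K$ by less than $0.01$, so it is nonzero. Hence $u_{K-1}>1/(10K)$, and the $K$th step in Theorem 3 is nonempty.

*Example 3. High order can greatly reduce the bound needed.* Take $\eta/(z-2)$ with $0<\eta\le1$. Every $f\in\mathcal F$ satisfies $|f(1/2)|\le\eta\,\sigma(f)$. Stability at order $d$ forces $f(1/2)>2^{-d-1}$, so it requires $u>2^{-d-1}/\eta$. In contrast,
$$u_*=\eta^{-1/3+o(1)}\qquad(\eta\to0).$$

For the upper bound, let $e^m=\eta^{-1/3}$, $f=\exp(-2mw/(1-w))$ and $Y=2e^m$. Then $|f|\le e^m$ in the disk, and $X=(f-\eta wY)/(1-2w)$ is analytic there and bounded by $3e^m$.

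For the lower bound, fix $r\in(1/2,1)$ and put $m_r=\log(4(1+u_*)/(1-r))$. Harnack's inequality for $m_r-\log|f_*|$ on $|w|<r$ gives
$$\log(1/\eta)\le m_r-\log|f_*(1/2)|\le\frac{2r+1}{2r-1}\,m_r.$$
Let $\eta\to0$ and then $r\to1$.

## 7. CONCLUSIONS

For a scalar discrete-time plant with symmetric coefficient bounds, the limiting optimal root radius is either zero or at least one. Between the stabilization and deadbeat thresholds, apart from countably many bounds, one integer determines both the rate of convergence and the arrangement of the optimal roots. Throughout that range, root activity leads to a polynomial-time global approximation scheme for each fixed rational plant and bound.

The scheme does not settle the question of Eaton et al. (2015) when the plant is part of the input and $d\le N-2$. We also leave open the exact rate at the bounds $u=u_K$, and the true growth of the least stabilizing order as $u\downarrow u_*$.
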